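# A SHORT PROOF OF THE "GLOBAL" SUPERLINEAR CONVERGENCE OF BROYDEN-LIKE METHODS WITH GRIEWANK'S LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the residual of a square system $g(x)=0$ has a compact level set on which $g$ is injective and has a nonsingular, Lipschitz continuous Jacobian. Griewank showed that least-change secant methods of fixed scale, combined with his derivative-free line search, converge Q-superlinearly from every point of that set and every initial matrix. We give a short, self-contained proof of this theorem. A geometric inequality in the range of $g$ and one application of the Cauchy–Schwarz inequality show that the path of the iterates has finite length. Convergence to the root and the Q-superlinear rate then follow together, with no averaging, no selection of good iterations and no preliminary rate.

## 1. Introduction and assumptions

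We consider the system
$$g(x)=0,\qquad g:\mathcal D\subset\mathbf R^n\to\mathbf R^n,$$
with $\mathcal D$ open, and its residual $\gamma(x)\equiv\frac12\|g(x)\|^2$. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm. Our assumptions are those of Griewank [6].

– The level set $\Omega\equiv\{x\in\mathcal D:\gamma(x)\le\omega\}$ is compact and contains the starting point, and $g$ is injective on $\Omega$.

– The Jacobian $G=\nabla g$ is nonsingular on $\Omega$ and Lipschitz continuous near each point of $\Omega$. (A weaker reading of this hypothesis is treated in Section 4.)

– The values of $G$ lie in a given subspace $\mathcal B\subset\mathbf R^{n\times n}$, possibly the whole space.

We also fix an inner product norm $|\cdot|$ on $\mathbf R^{n\times n}$, scaled so that $\|C\|\le|C|$ for all $C$. The Frobenius norm with $\mathcal B=\mathbf R^{n\times n}$ gives Broyden's method.

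**LEMMA 1.** *There are constants $\sigma,\tau,\Delta>0$ with $\tau\Delta\le\sigma/7$ such that, for all $x,z\in\Omega$ and $s\in\mathbf R^n$,*
$$\|G(x)s\|\ge\sigma\|s\|,\qquad \|g(x)-g(z)\|\ge\sigma\|x-z\|, \tag{1.1}$$
*and the closed ball of radius $\Delta$ about $x$ lies in $\mathcal D$, with $|G(u)-G(v)|\le\tau\|u-v\|$ on this ball.*

**PROOF.** A finite cover of $\Omega$ and its Lebesgue number provide $\tau$ and $\Delta$. Compactness also gives the first inequality in (1.1). If the second failed for every $\sigma$, there would be convergent sequences $x_j\ne z_j$ in $\Omega$ with $\|g(x_j)-g(z_j)\|=o(\|x_j-z_j\|)$. By injectivity they have the same limit $x$. Then $\|G(x)(x_j-z_j)\|=o(\|x_j-z_j\|)$, contrary to the first inequality. Finally, decrease $\Delta$ until $\tau\Delta\le\sigma/7$. ∎

Write $g_k=g(x_k)$ and $G_k=G(x_k)$. The method of [6], taken in exact arithmetic, is as follows.

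(i) Choose any $x_0\in\Omega$ and any $B_0\in\mathbf R^{n\times n}$.

(ii) Stop if $g_k=0$. Otherwise choose $s_k\neq0$ with $B_ks_k=-g_k$ or $B_ks_k=0$.

(iii) Obtain $\alpha_k\in[-1,1]$ from the line search of Section 2, and put $x_{k+1}=x_k+\alpha_ks_k$.

(iv) Put $y_k=(g_{k+1}-g_k)/\alpha_k$, or $y_k=G_ks_k$ if $\alpha_k=0$. Let $B_{k+1}$ be the point of $\{B\in\mathcal B:Bs_k=y_k\}$ nearest to $B_k$ in the norm $|\cdot|$, and return to (ii). Should this set be empty, any $B_{k+1}$ is allowed.

The main result of [6], Theorem 5 below, says that under the above assumptions the iteration either stops at the unique root or converges to it Q-superlinearly.

The local theory of such methods goes back to Broyden, Dennis and Moré [2], Dennis and Moré [4], and Dennis and Walker [5]. Moré and Trangenstein [9] treated affine $g$ globally. In the nonlinear case the difficulty is that the classical analysis of the matrices needs summable steps, while the line search only yields square summable ones. Griewank closes this gap in seven stages. He shows that the directions are Newton-like on average, deduces convergence, proves an R-superlinear rate, and only then obtains summability and returns to the matrices. Li and Fukushima [8] use a different, nonmonotone line search, but they also pass through averaged errors and a subsequence of good directions, as do Burdakov and Kamandi [3]. Jiang and Mokhtari [7] obtain explicit global rates for a different algorithm on monotone problems.

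We prove summability first. In terms of the step lengths and secant errors
$$t_k\equiv\|x_{k+1}-x_k\|,\qquad \rho_k\equiv\|y_k-B_ks_k\|/\|s_k\|,$$
the stages are these.

(a) The line search gives $\sum t_k^2<\infty$ and
$$\sigma t_k\le\|g_k\|-\|g_{k+1}\|+2\rho_kt_k .$$

(b) The update bounds the $\ell^2$ norm of the $\rho_k$ by an affine function of the $\ell^1$ norm of the $t_k$.

(c) Inserting (b) into the sum of (a) gives $\sum t_k<\infty$, and so $\rho_k\to0$.

(d) Full steps are therefore taken eventually. They satisfy $\|g_{k+1}\|=\rho_kt_k$, which yields both the root and the rate.

Square summability and the estimate (b) are Griewank's [6, (2.9) and (3.15)], and Lemma 3 adapts an argument from his Theorem 2. We prove all three here. The contribution of this paper is the inequality in (a) and its use in (c), which we have not seen elsewhere. The inequality is a discrete, perturbed form of the classical fact that Newton's direction moves $g$ along the ray towards the origin. Bounding path length by the decrease of a merit function is also familiar from Łojasiewicz-type arguments such as [1].

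Section 2 deals with the line search and Section 3 with the updates and the theorem. Section 4 compares the argument with the original.

## 2. Two properties of the line search

For $\alpha\ne0$ define
$$q_k(\alpha)\equiv\frac{g_k^T\,[g_k-g(x_k+\alpha s_k)]}{\|g_k-g(x_k+\alpha s_k)\|^2},$$
with $q_k(\alpha)\equiv0$ if $x_k+\alpha s_k\notin\mathcal D$. When $x_k\in\Omega$ the denominator is nonzero, since otherwise the trial point would lie in $\Omega$ and violate injectivity.

Fix $\epsilon\in(0,\frac16)$. The search begins with the trial $\alpha=1$ and accepts the first trial for which $q_k(\alpha)\ge\frac12+\epsilon$. A rejected trial is multiplied by a factor $h$ such that
$$\epsilon\le|h|\le\tfrac12+\epsilon,\qquad h<0\ \text{ whenever }\ q_k(\alpha)<0. \tag{2.1}$$
If all trials are rejected, then $\alpha_k=0$. In [6] the factor is a particular function of $q_k(\alpha)$ with the properties (2.1). We allow any such choice.

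**LEMMA 2.** *Stage (a). The iterates remain in $\Omega$, the norms $\|g_k\|$ do not increase, $\sum t_k^2<\infty$, and*
$$\sigma t_k\le\|g_k\|-\|g_{k+1}\|+2\rho_kt_k. \tag{2.2}$$

**PROOF.** If $\alpha_k\ne0$, then
$$\|g_k\|^2-\|g_{k+1}\|^2=(2q_k(\alpha_k)-1)\|g_k-g_{k+1}\|^2\ge2\epsilon\|g_k-g_{k+1}\|^2 .$$
Hence $x_{k+1}\in\Omega$, and (1.1) gives $\|g_k\|^2-\|g_{k+1}\|^2\ge2\epsilon\sigma^2t_k^2$. This also holds when $\alpha_k=0$, and summing it gives $\sum t_k^2<\infty$.

For (2.2), consider the value $w\equiv g_k+\alpha_kB_ks_k$ that the linear model predicts for $g_{k+1}$. Its error is
$$\|g_{k+1}-w\|=\|\alpha_k(y_k-B_ks_k)\|=\rho_kt_k .$$
By (ii), $w$ equals $(1-\alpha_k)g_k$ or $g_k$, so it is a nonnegative multiple of $g_k$. Therefore
$$\|g_k-w\|=\bigl|\,\|g_k\|-\|w\|\,\bigr|\le\|g_k\|-\|g_{k+1}\|+\rho_kt_k .$$
Adding the last two relations bounds $\|g_k-g_{k+1}\|$, which is at least $\sigma t_k$. ∎

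Note that (2.2) holds at every step, including those with a null vector as direction or with $\alpha_k\le0$.

Call a multiplier $\alpha$ *short* if $\|\alpha s_k\|\le\Delta$. For short $\alpha$, Lemma 1 shows that the mean Jacobian
$$M_k(\alpha)\equiv\int_0^1G(x_k+\theta\alpha s_k)\,d\theta\in\mathcal B$$
satisfies
$$g(x_k+\alpha s_k)-g_k=\alpha M_k(\alpha)s_k,\qquad |M_k(\alpha)-G(z)|\le\tfrac12\tau\|\alpha s_k\|, \tag{2.3}$$
where $z$ is either of the endpoints $x_k$ and $x_k+\alpha s_k$. The next lemma says that a Newton-like direction is never cut back to a very small step.

**LEMMA 3.** *If $g_k\ne0$ and $\|g_k+G_ks_k\|\le\frac25\|g_k\|$, then $\alpha_k=1$ or $t_k>\epsilon^2\Delta$.*

**PROOF.** By (1.1), $\sigma\|s_k\|\le\frac75\|g_k\|$. Let $\alpha$ be a short trial and put $y=M_k(\alpha)s_k$. Then (2.3) and $\tau\Delta\le\sigma/7$ give
$$\|g_k+y\|\le\tfrac25\|g_k\|+\tfrac12\tau\Delta\|s_k\|\le\tfrac12\|g_k\| .$$
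In particular $0<\|y\|\le\frac32\|g_k\|$. Squaring the displayed bound gives $-2g_k^Ty\ge\|y\|^2+\frac34\|g_k\|^2\ge\frac43\|y\|^2$, so that
$$\alpha\,q_k(\alpha)=-g_k^Ty/\|y\|^2\ge\tfrac23>\tfrac12+\epsilon .$$

As $|\alpha|\le1$, a positive short trial is accepted. A negative short trial has $q_k(\alpha)<0$, so its successor is positive and short, and is accepted. Thus $\alpha_k=1$ if the initial trial is short. Otherwise the search ends at most two trials after the last one that is not short, and (2.1) gives $t_k>\epsilon^2\Delta$. ∎

## 3. Fixed scale updates and the length of the path

We need just one estimate for the matrices.

**LEMMA 4.** *Stage (b). If $t_k\le\Delta$ for all $k\ge m$, then for every $l>m$*
$$\Bigl(\sum_{k=m}^{l-1}\rho_k^2\Bigr)^{1/2}\le|B_m-G_m|+\tau\sum_{k=m}^{l-1}t_k. \tag{3.1}$$

**PROOF.** For $k\ge m$, the matrix $M_k\equiv M_k(\alpha_k)$ belongs to the affine set in (iv), and $B_{k+1}$ is the orthogonal projection of $B_k$ onto that set. Hence
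$$|B_{k+1}-M_k|^2+|B_{k+1}-B_k|^2=|B_k-M_k|^2 .$$
Moreover $\rho_k=\|(B_{k+1}-B_k)s_k\|/\|s_k\|\le|B_{k+1}-B_k|$. So the functions
$$\Phi_k(A)\equiv\Bigl(|B_k-A|^2+\sum_{j=m}^{k-1}\rho_j^2\Bigr)^{1/2}$$
satisfy $\Phi_{k+1}(M_k)\le\Phi_k(M_k)$. Each has Lipschitz constant 1 in $A$, and (2.3) therefore gives
$$\Phi_{k+1}(G_{k+1})\le\Phi_k(G_k)+|G_{k+1}-M_k|+|M_k-G_k|\le\Phi_k(G_k)+\tau t_k .$$
Now sum over $m\le k<l$. ∎

**THEOREM 5.** *Stages (c) and (d). Under the assumptions of Section 1, $g$ has exactly one root $x_*$ in $\mathcal D$. For every $x_0\in\Omega$ and $B_0\in\mathbf R^{n\times n}$, the iteration (i)–(iv) either stops at $x_*$ or converges to $x_*$. In the latter case $\sum t_k<\infty$, $\alpha_k=1$ for all large $k$, and*
$$\lim_{k\to\infty}\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}=0 .$$

**PROOF.** Every root lies in $\Omega$, so there is at most one. We may assume that the iteration does not stop.

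*Stage (c).* By Lemma 2 there is an $m$ with $\sum_{k\ge m}t_k^2\le\Delta^2$. Put $T_l=\sum_{k=m}^{l-1}t_k$. Summing (2.2), and then applying the Cauchy–Schwarz inequality and (3.1), we find
$$\sigma T_l\le\|g_m\|+2\sum_{k=m}^{l-1}\rho_kt_k\le\|g_m\|+2\Delta\bigl(|B_m-G_m|+\tau T_l\bigr). \tag{3.2}$$
Since $2\Delta\tau<\sigma$, the $T_l$ are bounded. Thus the $x_k$ converge to some $x_*\in\Omega$, and $\sum\rho_k^2<\infty$ by (3.1).

*Stage (d).* For $k\ge m$, (2.3) and (1.1) give
$$\|B_ks_k-G_ks_k\|\le(\rho_k+\tfrac12\tau t_k)\|s_k\|=o(\|G_ks_k\|). \tag{3.3}$$
So for large $k$ we have $B_ks_k\ne0$, hence $B_ks_k=-g_k$, and $\|g_k+G_ks_k\|=o(\|g_k\|)$. As $t_k\to0$, Lemma 3 shows that eventually $\alpha_k=1$. From then on $g_{k+1}=y_k-B_ks_k$, so $\|g_{k+1}\|=\rho_kt_k\to0$ and $g(x_*)=0$. Finally, by (1.1),
$$\sigma\|x_{k+1}-x_*\|\le\rho_kt_k\le\rho_k\bigl(\|x_{k+1}-x_*\|+\|x_k-x_*\|\bigr).$$
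The quotient in the theorem is thus eventually at most $\rho_k/(\sigma-\rho_k)$, which tends to zero. ∎

Griewank also admits partitioned approximations
$$g(x)=\sum_{i=1}^Ng^{(i)}(S^{(i)}x),\qquad B_k=\sum_{i=1}^NB_k^{(i)}S^{(i)},$$
with linear maps $S^{(i)}$. Each $B_k^{(i)}$ is either the exact Jacobian $G_k^{(i)}$ of $g^{(i)}$ at $S^{(i)}x_k$, or is generated by rule (iv) for $g^{(i)}$ along the direction $S^{(i)}s_k$, with its own subspace and fixed norm.

**COROLLARY 6.** *Theorem 5 holds for partitioned approximations, provided that each element Jacobian takes values in its subspace and is Lipschitz continuous near each point of $S^{(i)}\Omega$.*

**PROOF.** The update entered the proof only through (3.1), and the value of the constant term there was immaterial. Let $c_i=\|S^{(i)}\|$. After decreasing $\Delta$, the $i$th element Jacobian has some Lipschitz constant $\tau_i$ along the images of all short steps. Let $\rho_k^{(i)}$ be the secant error of that element, taken as zero if $S^{(i)}s_k=0$.

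The proof of Lemma 4 uses neither injectivity nor nonsingularity. For an updated element it therefore gives
$$\Bigl(\sum_{k=m}^{l-1}(\rho_k^{(i)})^2\Bigr)^{1/2}\le|B_m^{(i)}-G_m^{(i)}|+\tau_ic_i\sum_{k=m}^{l-1}t_k .$$
The same bound holds for an exact element, since then $\rho_k^{(i)}\le\frac12\tau_ic_it_k$. Now $\rho_k\le\sum_ic_i\rho_k^{(i)}$, so Minkowski's inequality yields (3.1) with another constant term and with $\sum_i\tau_ic_i^2$ in place of $\tau$. It remains to take $\tau$ at least this large in Lemma 1 and to decrease $\Delta$ accordingly. ∎

## 4. Summary and discussion

The proof rests on (3.2). Up to the error $2\sum\rho_kt_k$, the decrease of $\|g\|$ bounds the length of the path. On a tail where the steps have small $\ell^2$ norm, this error is at most a constant plus a small fraction of the same length. This one estimate replaces the averaged error bound, the separate convergence proof along good iterations, and the R-superlinear rate in [6]. The existence of the root is a conclusion, and the Dennis–Moré characterization is not invoked.

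The intermediate stages of [6] are not needed, but they are easily recovered. They concern the quantities
$$\delta_k\equiv\|g_k+G_ks_k\|/(\|g_k\|+\sigma\|s_k\|).$$
By (3.3) the $\delta_k$ are square summable, so they tend to zero, as do their mean squares. The R-superlinear rate follows from the Q-superlinear one.

Griewank's Theorem 2, which concerns arbitrary nonzero directions, follows as well, because rule (ii) is used neither for $\sum t_k^2<\infty$ nor in Lemma 3. Indeed, $\delta_k\le\frac16$ implies $\sigma\|s_k\|\le\frac75\|g_k\|$ and $\|g_k+G_ks_k\|\le\frac{12}5\delta_k\|g_k\|\le\frac25\|g_k\|$. All sufficiently late steps of this kind are therefore full and short, and they satisfy
$$\tfrac35\|g_k\|\le\|G_k\|\,t_k,\qquad \|g_{k+1}\|\le\bigl(\tfrac{12}5\delta_k+\tau\|g_k\|/\sigma^2\bigr)\|g_k\| .$$
If $\liminf\delta_k=0$, the first inequality and monotonicity force $g_k\to0$, so $x_k\to x_*$ by (1.1). Squaring the second gives his bound
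$$\gamma(x_{k+1})/\gamma(x_k)\le36\delta_k^2+4\tau^2\gamma(x_k)/\sigma^4$$
for large $k$. When $\delta_k>\frac16$ this bound follows from monotonicity.

The smoothness hypothesis of [6] might also be read as saying only that $G$ exists on $\Omega$ and that its restriction to $\Omega$ is Lipschitz continuous. Theorem 5 covers this reading too. After one nonzero step, the current level set is a compact subset of the interior of $\Omega$, and the theorem applies from there. Suppose instead that $g_0\neq0$ and every $\alpha_k$ vanishes. Then Lemma 4 holds with $M_k=G_0$ and gives $\rho_k\to0$. As in (3.3), this implies $g_0^TG_0s_k<0$ for large $k$. For such $k$ the product $\alpha q_k(\alpha)$ has a positive limit as $\alpha\to0$, so by (2.1) some trial is accepted, a contradiction.

The Lipschitz condition and the constancy of the norm $|\cdot|$ are both used in (3.1), whose right-hand side must be affine in the path length for (3.2) to close. Hölder continuous Jacobians and iteratively rescaled updates remain outside the scope of the argument, as they do in [6].
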